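\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{listings}
\newcommand{\LL}{\operatorname{ll}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cur}{\texttt{Cur}}
\newcommand{\Old}{\texttt{Old}}
\newcommand{\Next}{\texttt{Next}}

\begin{document}
\title{Parallel-batched Interpolation Search with Less Work and Logarithmic Span}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sorted sets are often queried and updated one batch at a time. Aksenov, Kokorin and Martsenyuk showed that an Interpolation Search Tree of size $n$ processes a sorted batch of $m$ keys from a smooth distribution in $O(m\log\log n)$ expected amortized work and $O(\log^4 n)$ span. We improve both bounds and remove the amortization. We use the binary fork-join model with unit-cost interpolation on keys from a known range. Our structure is deterministic, takes linear space and also answers predecessor queries. Suppose that the inserted keys are independent samples of an unknown smooth density, and that the operations are chosen independently of the sampled values. Then every sorted batch takes $O(m\log\log(n/m+4))$ expected work and $O(\log m+\log\log(n/m+4))$ expected span. If the batch also consists of samples and the density has finite entropy, these bounds become $O(m)$ and $O(\log 2m)$, which is optimal. On arbitrary keys, every sorted batch takes $O(m\log(n/m+2))$ work and $O(\log(n+m))$ span.

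\keywords{Parallel-Batched Data Structures \and Interpolation Search \and Fork-Join Model.}
\end{abstract}

\section{Introduction}

A \emph{sorted set} maintains keys under insertions and removals and answers membership and order queries. Its \emph{parallel-batched} version receives $m$ keys at once and processes them in parallel. The cost of a batch is measured by its \emph{work} and its \emph{span}.

For comparison-based sets this problem is well understood~\cite{PVW,BFS}. On a set of size $n\ge m$, Blelloch, Fineman, Gu and Sun~\cite{BFGS} achieve $O(m\log(n/m+1))$ work and $O(\log n)$ span with binary forks. De Man and Dhulipala~\cite{DD} recently obtained randomized versions of these bounds with treaps.

Numeric keys can be searched faster. The Interpolation Search Tree (IST) of Mehlhorn and Tsakalidis~\cite{MT} takes $O(\log\log n)$ expected amortized time per operation on \emph{smooth} distributions. Later sequential work widened the class of distributions and proved high-probability bounds~\cite{AM,K06,BKS,Cunat}. Constant time is known for bounded densities~\cite{AM}, for static sets with a square-integrable density~\cite{Croq}, and for smooth distributions with $n^{1+\delta}$ space~\cite{BKS}. Interpolation finger search~\cite{AM,K13} takes $O(\log\log d)$ expected time at distance $d$. This suggests a cost of $\log\log(n/m)$ per key of a sorted batch, but each search has to wait for the previous one.

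In the parallel setting, Gu et al.~\cite{Gu} give van Emde Boas trees with $O(m\log\log U)$ work on a universe of size $U$, and with $O(\log U)$ span for insertion. The closest work to ours is the parallel-batched IST of Aksenov, Kokorin and Martsenyuk~\cite{AKM}. Their main theorem gives $O(m\log\log n)$ expected amortized work and $O(\log^4 n)$ span for a sorted batch.

We improve this theorem. All of the following bounds hold for each sorted batch separately. The first two assume that inserted keys are independent samples of a smooth density and that the operations are chosen independently of their values. Theorem~\ref{thm:main} is the precise statement.
\begin{itemize}
\item A batch takes $O(m\log\log(n/m+4))$ expected work and $O(\log m+\log\log(n/m+4))$ expected span. This span is $o(\log n)$ for $m=n^{o(1)}$, and it is optimal for $m\ge\log n$.
\item If the batch consists of samples, the expected work is $o(m\log\log n)$ for every fixed smooth density and every batch size. If the density also has finite entropy, the expected work is $O(m)$ and the expected span is $O(\log 2m)$.
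\item With no assumption on the keys, a batch takes $O(m\log(n/m+2))$ work and $O(\log(n+m))$ span, which matches~\cite{BFGS}.
\end{itemize}
The bounds also cover predecessor queries, which hash tables do not support.

Several of our ingredients are known. The index follows the nodes of the IST~\cite{MT}, with an equal-width table on top as in~\cite{AM}. The role of entropy for such tables is classical~\cite{Devroye}, and so is alternating interpolation with bisection~\cite{SS}. Sequential structures already place a static index above dynamic buckets~\cite{K13,BKS} and rebuild it in the background~\cite{Overmars,K13}. Our anchors resemble the 2-fattest numbers of z-fast tries~\cite{BBPV}.

The main difficulty is that a batch must advance the rebuilding by $\Theta(m)$ work within only $O(\log 2m)$ span, while the set keeps changing. We address it in two ways. First, we store the \emph{gaps} between keys. A live gap certifies the answer to a query, so an outdated snapshot stays usable and updates never have to be replayed. Second, we run two copies of the rebuilding, one driven by small batches and one by larger batches, and take whichever finishes.

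Section~\ref{sec:prelim} gives the preliminaries and Section~\ref{sec:ds} the data structure. Sections~\ref{sec:contains}, \ref{sec:insert} and~\ref{sec:remove} present the batched operations, and Section~\ref{sec:rebuild} the rebuilding. We prove the bounds in Section~\ref{sec:theory} and conclude in Section~\ref{sec:concl}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Sorted set and batched operations}

Keys are reals from a known bounded range, which we scale to $(0,1)$. The stored set $S$ is initially empty. As in~\cite{AKM}, batches are sorted: a \emph{batch} is an increasing array of $m\ge1$ keys. We support four operations:
\begin{itemize}
\item \texttt{ContainsBatched} reports for each key $x$ of the batch whether $x\in S$;
\item \texttt{PredecessorBatched} reports for each $x$ the largest $y\in S$ with $y\le x$, if there is one;
\item \texttt{InsertBatched} and \texttt{RemoveBatched}, the \emph{updates}, add the batch to $S$ or subtract it from $S$.
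\end{itemize}
We put $n=|S|+1$, measured when the batch arrives. Logarithms are binary, and $\LL(z)=\log\log(z+4)$. Thus $\LL(z)\ge1$ for $z\ge0$.

\subsection{Time complexity model}

We use the binary fork-join model with concurrent reads. Work is the number of executed instructions, and span is the length of the longest chain of dependent instructions. The following take unit time:
\begin{itemize}
\item comparisons and the usual operations on indices, including $\lfloor\log\cdot\rfloor$;
\item the interpolation expressions $u+(v-u)j/g$ and $\lfloor g(x-u)/(v-u)\rfloor$;
\item allocation of an uninitialized block of memory, as in~\cite{BFGS}.
\end{itemize}
Space is the number of words reachable from the structure between batches. Just reading a batch takes $\Omega(m)$ work and $\Omega(\log 2m)$ span.

\subsection{Standard parallel primitives}

On arrays of total length $k$, a parallel loop, \texttt{Scan} and \texttt{Filter} take $O(k)$ work and $O(\log 2k)$ span. The same bounds hold for \texttt{Merge} of two sorted arrays~\cite{BGS}. Hence they hold for \texttt{Rank}, which counts for each element of one sorted array the elements of the other that do not exceed it.

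We use the following result of Blelloch et al.~\cite[Section~5]{BFGS}. The union and the difference of two weight-balanced trees with sizes $1\le k\le b$ can be computed, as weight-balanced trees, in $O(k\log(b/k+1))$ work and $O(\log 2b)$ span. These are worst-case bounds, and the algorithms need only forks and joins. Tree nodes store the sizes of their subtrees.

\begin{lemma}
\label{lem:tree}
In a weight-balanced tree of size $b\ge0$, a sorted array of $k\ge1$ insertions, removals or predecessor queries takes $O(k\log(b/k+2))$ work and $O(\log(b+k+1))$ span.
\end{lemma}
\begin{proof}
For updates, turn the array into a balanced tree and apply~\cite{BFGS}.

For queries, call a node \emph{big} if its weight (subtree size plus one) exceeds $(b+1)/k$. The big nodes form the top of the tree. If there are any, then by balance each subtree hanging below them has weight $\Omega((b+1)/k)$. These weights sum to $b+1$, so there are $O(k)$ hanging subtrees and $O(k)$ big nodes. List them in order by two recursive passes, one that counts and one that writes. Rank the queries among the big nodes. Each query then descends one subtree, whose height is $O(\log(b/k+2))$. \qed
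\end{proof}

\subsection{Smooth distributions and workloads}

\begin{definition}
\normalfont A probability distribution $\mu$ on $[0,1]$ with density $f$ is \emph{smooth} if there are constants $\beta\ge1$ and $0<\gamma\le1$ such that
\[
\mu(J)\le\beta\,(|J|/|I|)^{\gamma}\,\mu(I)
\qquad\text{for all intervals } J\subseteq I\subseteq[0,1] \text{ with } |I|>0.
\]
It has \emph{finite entropy} if $\int f\log(f+4)<\infty$.
\end{definition}

The $(s^\alpha,s^{1-\delta})$-smooth densities of the literature, for any $\alpha,\delta>0$ (see~\cite{Cunat}), are smooth in this sense. Their definition bounds $\mu(J)/\mu(I)$ by $O(s^{-\delta})$ whenever $s$ is a positive integer and $|J|\le|I|/s^\alpha$. It suffices to take $s=\lfloor(|I|/|J|)^{1/\alpha}\rfloor$. The densities of~\cite{MT,AKM} belong to the case $\delta=1/2$.

\begin{definition}
\normalfont Let $X_1,X_2,\ldots$ be independent samples of $\mu$. A \emph{$\mu$-workload} is a sequence of batched operations, fixed before the samples are drawn. Each batch is given by a finite set of \emph{names}. A name is either an index $i$, which stands for $X_i$, or a constant in $(0,1)$. Insertions use only indices. The data structure receives the values of the names in increasing order.
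\end{definition}

By conditioning, our results extend to random workloads that are independent of the samples. This includes the $\mu$-random insertions and random removals of~\cite{MT,AKM}. The definition also allows other removal orders, such as a sliding window. The data structure knows nothing about $\mu$.

\section{The data structure}
\label{sec:ds}

\subsection{The interpolation index}
\label{sec:index}

Let $A=\{a_1<\dots<a_{N-1}\}$ be a static set of keys, called the \emph{skeleton}. Put $a_0=0$, and $a_j=1$ for $j\ge N$. For $x\in[0,1)$, let $\pos(x)$ be the index $p$ with $a_p\le x<a_{p+1}$.

The index has levels $i=1,\dots,\lceil\log N\rceil$. The \emph{blocks} of level $i$ are the intervals $[a_{k2^i},a_{(k+1)2^i})$ with $0\le k2^i<N$. Each block is cut into $2^{\lceil i/2\rceil}$ half-open \emph{cells} of equal length. The \emph{stride} of the level is $s=2^{\lfloor i/2\rfloor}$. There is also a \emph{top level}, with one block $[0,1)$, $N$ equal cells and stride $s=1$.

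For every cell endpoint $y$ of a level with stride $s$, we store the largest multiple $\lambda(y)<N$ of $s$ with $a_{\lambda(y)}\le y$. The \emph{range} of a cell $J=[y,y')$ is the integer interval $[\lambda(y),\lambda(y')+s)$. It contains $\pos(x)$ for every $x\in J$. All indices from $\lambda(y)+s$ to $\lambda(y')$ belong to keys of $A$ in the closure $\overline J$. Therefore
\begin{equation}
\label{eq:range}
|\mathrm{range}(J)|\le|A\cap\overline J|+2s.
\end{equation}

One call to \texttt{Rank} computes a whole level: it ranks the cell endpoints among $a_0,a_s,a_{2s},\ldots$ Both lists are sorted, and any entry of either is computable in constant time. Their lengths are $O(N2^{-i/2})$ on level $i$ and $O(N)$ on the top level. So the index has size $O(N)$.

\subsection{Search in the index}

The following procedure narrows an interval $[l,r)\subseteq[0,N)$ that contains $\pos(x)$.

\begin{lstlisting}
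fun Search(x, l, r):
  intersect [l, r) with the range of the top cell of x
  while r - l > 1:
    i := ceil(log(r - l));  k := floor(l / 2^i)
    if a[(k + 1) * 2^i] <= x: k := k + 1
    J := the cell of x in block k of level i
    intersect [l, r) with the range of J
    c := floor((l + r) / 2)
    if a[c] <= x: l := c
    else: r := c
  return l
\end{lstlisting}

Since $r-l\le2^i$, the key $x$ lies in one of two adjacent blocks, and the comparison selects the right one. An iteration takes constant time and ends with a bisection step.

\texttt{BatchPos} computes $\pos$ for a whole batch. It sets $d=\lceil N/m\rceil$ and ranks the batch among the at most $m$ points $a_0,a_d,a_{2d},\ldots$ with index below $N$. This gives every key an interval of length at most $d$. It then calls \texttt{Search} for all keys in parallel.

\subsection{Gaps and tables}

The keys of $S$ cut $[0,1)$ into $n$ intervals of the form $[u,v)$, called \emph{gaps}. Time is divided into \emph{epochs}, which are defined in Section~\ref{sec:rebuild}.

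Each gap has a \emph{record}. It holds the endpoints, links to the two neighbouring gaps, the epoch of birth, a bucket number and a death stamp. The stamp is $\infty$ while the record is \emph{live}. When an update destroys the gap, the stamp is set to the current epoch and the links are erased. Endpoints never change, and dead records are never revived.

A \emph{table} is built for the $N$ records that are live at some moment. It consists of:
\begin{itemize}
\item the keys stored at that moment, as the skeleton, together with its index;
\item the sorted array \texttt{Base} of pointers to these records, which never changes;
\item an array \texttt{Mark}, initially a copy of \texttt{Base};
\item an array \texttt{Bucket} of $N$ weight-balanced trees, initially empty.
\end{itemize}
A record $[u,v)$ kept in the buckets lies in \texttt{Bucket}$[\pos(u)]$ under the key $u$.

For a gap $G$ and a table, let $P(G)=\{p: a_p\in G\}$. This is an interval of integers. If it is not empty, let $h(G)=\lfloor\log|P(G)|\rfloor$. Then $P(G)$ contains one or two multiples of $2^{h(G)}$, which we call the \emph{anchors} of $G$. The only anchor of \texttt{Base}$[p]$ is $p$.

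During epoch $e$ we keep two tables, \Cur{} and \Old{}. The \emph{home} of a live record is \Old{} if the record was born in epoch $e-1$, and \Cur{} otherwise. We maintain three invariants.
\begin{description}
\item[(I1)] \Cur{} is built for the start of epoch $e-1$, and \Old{} for the start of epoch $e-2$.
\item[(I2)] The buckets of \Cur{} hold exactly the live records born in epoch $e$. The buckets of \Old{} hold exactly the records born in epoch $e-1$ that were live at the start of epoch $e$.
\item[(I3)] In each table, \texttt{Mark}$[p]$ points to a record, live or dead, whose gap contains $a_p$. If $p$ is an anchor of a live record in its home, then \texttt{Mark}$[p]$ of that table points to this record.
\end{description}

\section{Parallel-batched Contains}
\label{sec:contains}

Both queries reduce to \texttt{Locate}, which finds the live gap $[u,v)$ containing each key $x$ of the batch. We have $x\in S$ exactly when $x=u$. The predecessor of $x$ is $u$, unless $u=0$, in which case there is none.

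\texttt{Locate} runs \texttt{BatchPos} in both tables and then generates candidates. In constant time, a key \emph{accepts} a candidate if the record is live and its gap contains the key.
\begin{enumerate}
\item In each table, group the keys by position. Each group runs predecessor queries in its bucket (Lemma~\ref{lem:tree}). The answers are candidates.
\item In each table, let $H=\lceil\log\lceil N/m\rceil\rceil$. Read \texttt{Mark} at the at most $m$ multiples of $2^H$ and keep the live records. By (I3) they form a sorted list, possibly with repetitions. Use \texttt{Rank} to offer each key $x$ the last record whose left endpoint is at most $x$.
\item Each key that has accepted nothing runs rounds $h=0,1,2,\ldots$ until it accepts. In round $h$ it looks at both tables. If its position in a table is $p$, it tries the entries $2^h\lfloor p/2^h\rfloor$ and $2^h\lceil p/2^h\rceil$ of \texttt{Mark}, when they exist.
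\end{enumerate}
The groups in step~1 are contiguous in the batch, so \texttt{Filter} finds them, and they run in parallel. In step~3 the keys run in parallel with no synchronization between rounds.

\begin{lemma}
\label{lem:locate}
Let $G$ be the live gap containing $x$. Then \texttt{Locate} finds $G$. If $x$ enters step~3, then in the home of $G$ we have $P(G)\neq\emptyset$ and $h(G)<H$, and $x$ stops by round $h(G)$.
\end{lemma}
\begin{proof}
No record other than $G=[u,v)$ can be accepted. Consider the home of $G$, and let $p=\pos(x)$.

Suppose $u>a_p$. Then $G$ is not in \texttt{Base}, so by (I1) and (I2) it lies in \texttt{Bucket}$[p]$. The gaps in this bucket were live at a common moment, hence they are disjoint. So $G$ is the predecessor of $x$ there, and step~1 finds it.

Otherwise $p\in P(G)$. If $h(G)\ge H$, the anchors of $G$ are multiples of $2^H$, and step~2 finds $G$. If $h(G)<H$, round $p$ to a multiple of $2^{h(G)}$ in the direction of an anchor. The result lies between $p$ and that anchor, so it belongs to $P(G)$ and is itself an anchor. Step~3 tries it in round $h(G)$. \qed
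\end{proof}

\section{Parallel-batched Insert}
\label{sec:insert}

We run \texttt{Locate} and discard the keys that are already present. A gap $[u,v)$ that contains the remaining keys $x_1<\dots<x_k$ must be replaced by the gaps $[u,x_1),\dots,[x_k,v)$. We call this replacement a \emph{group}.

With scans and filters we form the sorted arrays \texttt{Dead} and \texttt{New} of all destroyed and all created gaps. Each of these gaps is assigned an \emph{owner}, which is a batch key in its closure. We do this so that a key owns at most two gaps of each array. We then run the following procedure \texttt{Replace}.
\begin{enumerate}
\item Create the records of \texttt{New} and link those that touch each other. At an end of a group that touches no other group, link the new record with the surviving neighbour of the destroyed one. Then stamp the records of \texttt{Dead} and erase their links.
\item Remove from the buckets of \Cur{} the records of \texttt{Dead} born in the current epoch.
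\item For each new gap $G=[u,v)$, find $\pos(u)$ and $P(G)$ in \Cur{} by exponential search~\cite{BY} from the position of its owner. This takes $O(\log(|P(G)|+2))$ time. Store $\pos(u)$ as the bucket number, and write the record into \texttt{Mark} at its anchors.
\item Insert the records of \texttt{New} into the buckets of \Cur{}.
\end{enumerate}
In steps~2 and~4 the bucket numbers are sorted. We apply Lemma~\ref{lem:tree} to all affected buckets in parallel.

\texttt{Replace} preserves (I1) and (I2) by construction. New gaps are disjoint, so they write to different entries of \texttt{Mark}. If \texttt{Mark}$[p]$ is overwritten, then $a_p$ lies in a new gap, so the record previously stored there is dead. Hence (I3) is preserved too.

\section{Parallel-batched Remove}
\label{sec:remove}

We run \texttt{Locate} and discard the absent keys. The others split into maximal runs of keys that are consecutive in $S$. Two neighbouring keys $x<x'$ of the array are in the same run exactly when the gap of $x$ ends at $x'$.

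A run $x_1<\dots<x_k$ forms one group. It destroys $[u,x_1),[x_1,x_2),\dots,[x_k,v)$ and creates $[u,v)$. The first destroyed gap is reached through the left link of the second. Different runs destroy different gaps. We form \texttt{Dead} and \texttt{New}, assign owners as before, and call \texttt{Replace}.

\section{Parallel rebuilding}
\label{sec:rebuild}

\subsection{Rebuilding principle}

Let $n_e$ be the number of gaps at the start of epoch $e$. During this epoch a background job builds a table \Next{} for the records that were live at its start.

An update of size $m\le n_e/8$ is executed as above and then calls \texttt{Advance}$(m)$, which runs a part of the job. The epoch ends as soon as the sizes of its updates sum to at least $n_e/8$. We then set $\Old\leftarrow\Cur$ and $\Cur\leftarrow\Next$.

This switch preserves the invariants. Live records born in epoch $e$ keep the same table as their home. All other live records were live at the start of epoch $e$, so they appear in \texttt{Base} and \texttt{Mark} of \Next{}.

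An update of size $m>n_e/8$ causes a \emph{reset} instead. We list $S$ in order, apply the batch by \texttt{Merge} and \texttt{Filter}, create fresh records and build both tables for them. We regard the reset as followed by two epochs without updates, after which a new epoch starts and the invariants hold. The empty structure is initialized in the same way.

The updates of epoch $e$, other than a reset, have total size at most $n_e/4$. So the number of gaps stays between $3n_e/4$ and $5n_e/4$. For a batch that arrives in epoch $e$ this gives
\begin{equation}
\label{eq:sizes}
n/3\le n_{e-2},\,n_{e-1},\,n_e\le 3n.
\end{equation}

\subsection{Flattening and building a table in parallel}
\label{sec:job}

By (I1) and (I2), the records that were live at the start of epoch $e$ come from two disjoint sources. These are the buckets of \Old{}, and the entries of \texttt{Cur.Base} whose stamp is at least $e$. The job flattens the first source, filters the second, merges the two lists and builds the table.

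Updates during epoch $e$ change neither \Old{} nor \texttt{Cur.Base}. They also do not change the outcome of the test ``the stamp is at least $e$''. So the result of the job does not depend on when its steps are executed.

Let $q$ be the least power of two with $q^2\ge n_e$. We arrange the job as a constant number of consecutive \emph{stages}. A stage consists of $q$ independent \emph{tasks}, each with $O(q)$ work and $O(\log 2q)$ span. All arrays have length $O(q^2)$, so each task handles $O(1)$ pieces of length at most $q$.
\begin{itemize}
\item A parallel loop is one stage. \texttt{Scan} takes three: sum the pieces, scan the $O(q)$ sums in one task, and scan inside the pieces. \texttt{Filter} consists of a scan and loops.
\item For \texttt{Merge} and \texttt{Rank}, cut the merged order into pieces. A task finds the parts of the two inputs that form its piece by binary search, and merges them.
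\item The levels of the index are independent calls to \texttt{Rank}. Together they have $O(q)$ pieces. A task finds its level by reading the $O(\log 2q)$ level sizes.
\item To flatten the buckets, append a dummy item to each bucket and scan the sizes. A piece of the output then meets at most $q$ buckets, which are found by binary search. They are traversed in parallel, and subtree sizes give the output positions. Only the first and the last of them can be traversed partially, at $O(\log 2q)$ extra cost. A filter removes the dummies.
\end{itemize}
The remaining arrays of the table are filled by parallel loops.

\subsection{Spreading the job over batches}

Let $\kappa$ be the number of stages. A task can also be run sequentially, by executing its forks one after another on a private stack. Let $c$ be an integer constant such that this takes at most $cq$ steps, initialization included.

We keep two copies of the job, with separate memory allocated at the start of the epoch. \texttt{Advance}$(m)$ sets $M=32\kappa(c+1)m$ and does the following.
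\begin{itemize}
\item If $M<q$, it works on the first copy. There a stage is a sequence of $cq^2$ \emph{slots}. Slot $j$ performs the next sequential step of task $j\bmod q$, or nothing if that task is finished. The first $q$ slots initialize the tasks. We execute the next $M$ slots.
\item If $M\ge q$, it works on the second copy. We execute the next $\lceil M/q\rceil$ tasks completely, stage by stage, using their own forks.
\end{itemize}
The output of the first copy to finish becomes \Next{}.

\section{Theoretical results}
\label{sec:theory}

We start with the cost of rebuilding.

\begin{theorem}
\label{thm:rebuild}
\texttt{Advance}$(m)$, and a reset caused by a batch of size $m$, each take $O(m)$ work and $O(\log 2m)$ span in the worst case. When an epoch ends without a reset, \Next{} is complete. The structure takes $O(n)$ space.
\end{theorem}
\begin{proof}
If $M<q$, the executed slots lie in at most two stages. Within a stage they belong to different tasks, so two parallel loops execute them. If $M\ge q$, we run at most $2M/q$ tasks in at most $\kappa$ parallel loops. This takes $O(M)$ work and $O(\log 2M+\log 2q)=O(\log 2M)$ span.

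The first copy finishes once its values of $M$ sum to $\kappa cq^2$, and the second once they sum to $\kappa q^2$. Since $q^2\le4n_e$, the sum over the whole epoch is at least $32\kappa(c+1)n_e/8\ge\kappa(c+1)q^2$. So at least one copy finishes.

In a reset, $n\le5n_e/4\le10m$. We list the live records by filtering and merging \texttt{Cur.Base} and the flattened buckets of both tables. Running the procedures of Section~\ref{sec:job} without interruption, the whole reset takes $O(n+m)$ work and $O(\log(n+m))$ span.

By~\eqref{eq:sizes}, the two tables and the two copies of the job have size $O(n)$. Live records link only to live records, and dead records have no links. So only $O(n)$ records are reachable. \qed
\end{proof}

We now turn to random keys. Fix a $\mu$-workload. Almost surely, different names have different values. Hence the names present at each moment, the sizes and the epoch boundaries do not depend on the samples.

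For the next two lemmas, fix a batch $B$ that arrives in epoch $e$, does not cause a reset, and has $n\ge24$. Let $\mathcal Z$ consist of five sets:
\begin{itemize}
\item the skeletons of \Cur{} and \Old{};
\item the stored sets $S$ before the batch and $S'$ after it;
\item the set $W$ of all keys present at some moment from the start of epoch $e-2$ to the end of the batch.
\end{itemize}
Each of them is the set of values of a fixed set of indices. By~\eqref{eq:sizes}, we have $|W|\le n_{e-2}+(n_{e-2}+n_{e-1}+n_e)/4\le6n$, and every $Z\in\mathcal Z$ has at least $n/3-1$ elements.

Let $x$ be the value of a fixed name of the batch. Conditioned on $x$, each set $Z\setminus\{x\}$ consists of a fixed number of independent samples of $\mu$. This number lies between $n/4$ and $6n$.

One random variable will control all irregularities near $x$. Let $\rho(x)$ be the least integer $r\ge1$ such that, for every $Z\in\mathcal Z$ and every closed interval $I$ with $x\in I\subseteq[0,1]$,
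\begin{equation}
\label{eq:rho}
|Z\cap I|\le25\,(n\mu(I)+r)
\qquad\text{and}\qquad
n\mu(I)\le25\,(|Z\cap I|+r).
\end{equation}

\begin{lemma}
\label{lem:rho}
There is an absolute constant $C_0$ with $\E\exp(\rho(x)/64)\le C_0$.
\end{lemma}
\begin{proof}
Condition on $x$, and fix $r\ge1$ and $Z\in\mathcal Z$. For $j\ge1$, let $I_j$ be the shortest interval $(x,y]$ with $n\mu(I_j)=jr$. If there is none, put $I_j=(x,1]$ and call it truncated.

The count $|Z\cap I_j|$ is binomial with mean at most $6jr$. By the Chernoff bound, it exceeds $12jr$ with probability at most $\exp(-2jr)$. If $I_j$ is not truncated, the mean is at least $jr/4$, and the count is below $jr/8$ with probability at most $\exp(-jr/32)$. Define the same events to the left of $x$. The probability that any of them occurs, over five sets and two sides, is at most
\[
20\sum_{j\ge1}\exp(-jr/32)\le660\exp(-r/32).
\]

Suppose that none occurs. Take an interval $(x,y]$, and let $z=n\mu((x,y])$ and $j=\lfloor z/r\rfloor$. This interval is contained in $I_{j+1}$, and it contains $I_j$ if $j\ge1$. So it holds between $(z-r)/8$ and $12(z+r)$ points of $Z$. Adding the two sides and the point $x$, every closed interval $I\ni x$ satisfies
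\[
(n\mu(I)-2r)/8\le|Z\cap I|\le12(n\mu(I)+2r)+1.
\]
This implies~\eqref{eq:rho}. Hence $\Pr[\rho(x)>r]\le660\exp(-r/32)$, and summing over $r$ gives the claim. \qed
\end{proof}

Let $\phi(x)$ be the larger of the two values $n\mu(J)$, where $J$ is the top cell of $x$ in \Cur{} or in \Old{}. Put
\[
\tau(x)=\LL\bigl(\min\{n/m,\phi(x)\}\bigr)+\log\rho(x).
\]

\begin{lemma}
\label{lem:cost}
If $\mu$ is smooth, the batch takes $O\bigl(\sum_{x\in B}\tau(x)\bigr)$ work and $O\bigl(\log m+\max_{x\in B}\tau(x)\bigr)$ span.
\end{lemma}
\begin{proof}
The batch consists of a constant number of phases. Forking, the array primitives and \texttt{Advance} take $O(m)$ work and $O(\log 2m)$ span. This is within the claim, since $\tau\ge1$. We charge the remaining costs to the keys. Fix $x\in B$ and write $\rho=\rho(x)$.

\emph{Search.} Let $A$ be the skeleton of either table. By \eqref{eq:range}, \eqref{eq:sizes} and~\eqref{eq:rho}, the loop starts with an interval of length $d_0=O(\min\{n/m,\phi(x)\}+\rho)$.

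Consider an iteration that starts with length $d$, so that $d\le2^i<2d$. Let $I$ and $J$ be the closures of the block and of the cell of $x$. Then $|A\cap I|\le2^i+1$ and $|J|/|I|\le2^{-i/2}$. Smoothness and~\eqref{eq:rho} give
\[
n\mu(J)\le\beta\,2^{-\gamma i/2}\,n\mu(I)\le25\beta\,2^{-\gamma i/2}(2^i+1+\rho).
\]
By \eqref{eq:range} and~\eqref{eq:rho}, the new length is at most
\[
25(n\mu(J)+\rho)+2\cdot2^{i/2}\le c_1\bigl(d^{1-\gamma/2}+\rho\bigr),
\]
where $c_1\ge1$ depends only on $\beta$.

Let $D=(2c_1\rho)^{4/\gamma}$. If $d\ge D$, both $c_1d^{1-\gamma/2}$ and $c_1\rho$ are at most $d^{1-\gamma/4}/2$, so the new length is at most $d^{1-\gamma/4}$. Thus the length falls below $D$ within $O(\LL(d_0))$ iterations. The bisection steps finish the search in $O(\log D)=O(1+\log\rho)$ further iterations. The total is $O(\tau(x))$.

\emph{Anchors.} By~\eqref{eq:rho}, all $Z,Z'\in\mathcal Z$ and all closed intervals $I\ni x$ satisfy
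\begin{equation}
\label{eq:transfer}
|Z'\cap I|=O(|Z\cap I|+\rho).
\end{equation}
Let $G$ be the gap located for $x$, or a gap owned by $x$. Its closure contains $x$, and it contains at most two keys of $S$ or at most two keys of $S'$. By~\eqref{eq:transfer}, it contains $O(\rho)$ keys of each skeleton. So $|P(G)|=O(\rho)$ in both tables. Step~3 of \texttt{Locate} (by Lemma~\ref{lem:locate}) and step~3 of \texttt{Replace} therefore spend $O(1+\log\rho)$ time on $x$.

\emph{Buckets.} For such a gap $G$ and either table, let $I$ be the union of the intervals $[a_p,a_{p+1}]$ that meet $\overline G$. It still contains $O(\rho)$ skeleton keys. By~\eqref{eq:transfer}, it contains $O(\rho)$ keys of $W$. The records of \texttt{Bucket}$[p]$ have distinct left endpoints, which lie in $(W\cup\{0\})\cap[a_p,a_{p+1})$. Hence every bucket accessed for $x$, or for a gap owned by $x$, has size $b=O(\rho)$. By Lemma~\ref{lem:tree}, an access takes $O(\log(b+2))$ work per item and $O(\log m+\log(b+2))$ span. Each key is responsible for $O(1)$ items. \qed
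\end{proof}

We can now prove the main theorem. For a density $f$, define
\[
\Lambda(z)=\int_0^1 f(y)\,\LL\bigl(\min\{z,f(y)\}\bigr)\,dy,
\qquad\text{so that}\quad 1\le\Lambda(z)\le\LL(z).
\]

\begin{theorem}
\label{thm:main}
The structure above is deterministic and takes $O(n)$ space. Each of its four operations on a sorted batch of $m$ keys has the following cost, without amortization.
\begin{enumerate}
\item[(a)] On every input, the work is $O(m\log(n/m+2))$ and the span is $O(\log(n+m))$.
\item[(b)] In a $\mu$-workload with smooth $\mu$, the expected work is $O(m\LL(n/m))$ and the expected span is $O(\log m+\LL(n/m))$. For every $t\ge0$, with probability at least $1-\exp(-2^t)$, the work is $O(m(\LL(n/m)+t))$ and the span is $O(\log m+\LL(n/m)+t)$.
\item[(c)] If in addition all names of the batch are indices, the expected work is $O(m\Lambda(n/m))$. For fixed $\mu$ this is $o(m\log\log n)$ as $n\to\infty$, uniformly in $m$.
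\item[(d)] If in addition to the assumptions of (c) the density has finite entropy, the expected work is $O(m)$ and the expected span is $O(\log 2m)$.
\end{enumerate}
The $O$-constants in (b) and (c) depend only on $\beta$ and $\gamma$. Those in (d) also depend on $\int f\log(f+4)$.
\end{theorem}
\begin{proof}
Correctness follows from the invariants and Lemma~\ref{lem:locate}. Theorem~\ref{thm:rebuild} covers the space, the resets and \texttt{Advance}.

(a) By~\eqref{eq:sizes}, both tables have $N=\Theta(n)$. Each call to \texttt{Search} starts with length at most $\lceil N/m\rceil$ and bisects in every iteration. Step~3 of \texttt{Locate} takes at most $H$ rounds, with $H$ taken in the home of the gap. So both cost $O(\log(n/m+2))$ per key.

Suppose that a phase sends $k_j\ge1$ items to a bucket of size $b_j$. Then $k=\sum_jk_j\le2m$ and $b=\sum_jb_j=O(n)$. The logarithm is concave, and $k\log(b/k+2)$ increases with $k$. Hence
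\[
\sum_jk_j\log(b_j/k_j+2)\le k\log(b/k+2)=O(m\log(n/m+2)).
\]
This bounds the work in the buckets. The same inequality with $k_j=1$ bounds the exponential searches, because the sets $P(G)$ of the new gaps are disjoint. There are $O(1)$ phases, and each has span $O(\log(n+m))$.

If the batch causes a reset or $n<24$, it always takes $O(m)$ work and $O(\log 2m)$ span. So in the remaining parts we may use Lemmas~\ref{lem:rho} and~\ref{lem:cost}.

(b) Let $\bar\rho$ be the average of $\rho(x)$ over the batch. Then
\[
\sum_{x\in B}\log\rho(x)\le m\log\bar\rho
\qquad\text{and}\qquad
\max_{x\in B}\log\rho(x)\le\log m+\log\bar\rho.
\]
So the work is $O(m(\LL(n/m)+\log\bar\rho))$ and the span is $O(\log m+\LL(n/m)+\log\bar\rho)$. Convexity and Lemma~\ref{lem:rho} give $\E\exp(\bar\rho/64)\le C_0$, with no need for independence between the keys. In particular, $\E\log\bar\rho=O(1)$. By Markov's inequality, $\bar\rho\le64(2^t+\ln C_0)$ with probability at least $1-\exp(-2^t)$. In that case $\log\bar\rho\le t+O(1)$.

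(c) Now each key $X$ of the batch has density $f$. For a table of size $N$, let $f_N(y)=N\mu(J)$, where $J$ is the top cell of $y$. Then $\E[f_N(X)/f(X)]\le\int f_N=1$. Since $n\le3N$ for both tables, the variable $Y=\phi(X)/f(X)$ has $\E Y\le6$.

We have $\min\{n/m,\phi(X)\}\le(1+Y)\min\{n/m,f(X)\}$. Also $\log(u+v)\le u+\log v$ for $u\ge0$ and $v\ge2$, which gives $\LL((1+Y)z)\le\LL(z)+\log(1+Y)$. Therefore
\begin{equation}
\label{eq:tau}
\tau(X)\le\LL\bigl(\min\{n/m,f(X)\}\bigr)+\log(1+Y)+\log\rho(X).
\end{equation}
Taking expectations, $\E\tau(X)\le\Lambda(n/m)+O(1)$, and Lemma~\ref{lem:cost} gives the work bound.

The ratio $\LL(\min\{n,f(y)\})/\LL(n)$ is at most $1$ and tends to $0$ for almost every $y$. By dominated convergence, $\Lambda(n/m)\le\Lambda(n)=o(\log\log n)$.

(d) By~\eqref{eq:tau}, $\tau(X)$ is at most the sum of the logarithms of the three variables $\log(f(X)+4)$, $1+Y$ and $\rho(X)$. Each of them is at least $1$ and has expectation $O(1)$; for the first one this is the entropy assumption. So $\E\tau(X)=O(1)$, and the expected work is $O(m)$.

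Let $V_1,\dots,V_m$ be the values of one of these variables for the $m$ names. By Jensen's inequality,
\[
\E\max_j\log V_j\le\log\sum_j\E V_j=\log m+O(1).
\]
Hence $\E\max_{x\in B}\tau(x)=O(\log 2m)$, and Lemma~\ref{lem:cost} gives the span bound. \qed
\end{proof}

For $n\ge4$, taking $t=2\log\log n$ in (b) shows that the span is $O(\log m+\log\log n)$ with probability at least $1-\exp(-\log^2n)$.

\section{Conclusion}
\label{sec:concl}

For sorted batches in smooth workloads, we reduced the expected work of parallel-batched interpolation search from $O(m\log\log n)$ to $O(m\log\log(n/m+4))$ and removed the amortization. The span drops from $O(\log^4n)$ to $O(\log m+\log\log n)$ with high probability, and to $O(\log(n+m))$ on every input. For batches of samples from a smooth density of finite entropy, both expected bounds match the cost of reading the batch. We do not prove that the work bound in Theorem~\ref{thm:main}(b) is optimal over all smooth densities, and we have not evaluated the structure experimentally.

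\begin{thebibliography}{99}

\bibitem{AKM} Aksenov, V., Kokorin, I., Martsenyuk, A.: Parallel-batched interpolation search tree. arXiv:2306.13785 (2023)

\bibitem{AM} Andersson, A., Mattsson, C.: Dynamic interpolation search in $o(\log\log n)$ time. In: ICALP, pp. 15--27 (1993)

\bibitem{BBPV} Belazzougui, D., Boldi, P., Pagh, R., Vigna, S.: Monotone minimal perfect hashing: searching a sorted table with $O(1)$ accesses. In: SODA (2009)

\bibitem{BKS} Belazzougui, D., Kaporis, A.C., Spirakis, P.G.: Random input helps searching predecessors. arXiv:1104.4353 (2011)

\bibitem{BY} Bentley, J.L., Yao, A.C.: An almost optimal algorithm for unbounded searching. Inf. Process. Lett. 5(3), 82--87 (1976)

\bibitem{BFS} Blelloch, G.E., Ferizovic, D., Sun, Y.: Just join for parallel ordered sets. In: SPAA (2016)

\bibitem{BFGS} Blelloch, G.E., Fineman, J.T., Gu, Y., Sun, Y.: Optimal parallel algorithms in the binary-forking model. In: SPAA (2020). Section numbers refer to arXiv:1903.04650

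\bibitem{BGS} Blelloch, G.E., Gibbons, P.B., Simhadri, H.V.: Low depth cache-oblivious algorithms. In: SPAA (2010)

\bibitem{Croq} Croquevielle, L., Yang, G., Liang, L., Hadian, A., Heinis, T.: Querying in constant expected time with learned indexes. arXiv:2405.03851 (2024)

\bibitem{Cunat} \v{C}un\'at, V.: Predecessor problem on smooth distributions. arXiv:1511.08598 (2015)

\bibitem{DD} De Man, Q., Dhulipala, L.: Fast and theoretically-efficient batch-parallel link-cut trees, Euler tour trees, and treaps. In: SPAA (2026). arXiv:2609.14746

\bibitem{Devroye} Devroye, L.: Lecture Notes on Bucket Algorithms. Birkh\"auser (1986)

\bibitem{Gu} Gu, Y., Men, Z., Shen, Z., Sun, Y., Wan, Z.: Parallel longest increasing subsequence and van Emde Boas trees. In: SPAA (2023). arXiv:2208.09809

\bibitem{K06} Kaporis, A., Makris, C., Sioutas, S., Tsakalidis, A., Tsichlas, K., Zaroliagis, C.: Dynamic interpolation search revisited. In: ICALP, pp. 382--394 (2006)

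\bibitem{K13} Kaporis, A., Makris, C., Sioutas, S., Tsakalidis, A., Tsichlas, K., Zaroliagis, C.: Improved bounds for finger search on a RAM. Algorithmica 66, 249--286 (2013)

\bibitem{MT} Mehlhorn, K., Tsakalidis, A.: Dynamic interpolation search. J. ACM 40(3), 621--634 (1993)

\bibitem{Overmars} Overmars, M.H.: The Design of Dynamic Data Structures. LNCS, vol. 156. Springer (1983)

\bibitem{PVW} Paul, W., Vishkin, U., Wagener, H.: Parallel dictionaries on 2-3 trees. In: ICALP (1983)

\bibitem{SS} Santoro, N., Sidney, J.B.: Interpolation-binary search. Inf. Process. Lett. 20(4), 179--181 (1985)

\end{thebibliography}
\end{document}
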